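# Input-constrained predictive control with one integrator chain: a polylogarithmic-time method and the obstruction posed by undamped modes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the effort needed to solve predictive control problems for a fixed linear plant with input bounds and positive definite stage weights. Suppose that 1 is the only possible eigenvalue on the unit circle and that each input alone can control it. We compute the optimal cost and first input in time polynomial in the number of bits of the state, the horizon and the accuracy. The horizon may be infinite. Exponentially unstable modes are allowed if the cost is bounded near the state, with logarithmic dependence on this margin. Conversely, consider a single-input plant with an integrator and no exponentially unstable mode. Under a Diophantine condition, which sampled plants with rational data satisfy, any undamped oscillatory mode makes the optimal cost #P-hard to compute within a fixed absolute error. This already happens with three states.

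**Keywords:** Model predictive control, Constrained LQR, Input constraints, Computational complexity, Online optimization.

## 1. INTRODUCTION

A linear predictive controller solves a quadratic program whose size grows with the horizon $N$. Kögel and Findeisen (2011) reduced the cost of a Fast Gradient iteration to $O(N)$ and examined how plant stability affects the iteration count. Their bound is polynomial in $N$ for stable plants and exponential for exponentially unstable ones. We ask which properties of the plant determine the effort when any algorithm is allowed.

Structured interior-point methods (Rao et al., 1998) and preconditioned gradient methods (McInerney et al., 2020) process every stage of the horizon. So do nearly linear-time methods for programs of small treewidth (Dong et al., 2021). Methods for the infinite horizon process every stage until the constraints become inactive; see Chmielewski and Manousiouthakis (1996), Scokaert and Rawlings (1998) and Stathopoulos et al. (2015). Explicit solutions (Bemporad et al., 2002) fix the horizon or a bounded set of states in advance.

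However, the online data consist only of the state, the horizon and the accuracy. Even for a single integrator, the input saturates for a number of steps that is exponential in the bit length of the state. None of these methods is therefore polynomial in the size of the data.

We give a polynomial method for plants with one chain of integrators and no other modes on the unit circle. We then show that undamped oscillations are an intrinsic obstruction. For single-input plants with an integrator, the two results give a dichotomy under the assumptions of Corollary 7. To our knowledge both results are new.

The method combines safe screening (El Ghaoui et al., 2012) with a form of move blocking (Cagienard et al., 2007). Adaptive time grids were used by Pannocchia et al. (2015), and the scaling argument is guided by the example of Fuller (1960). The lower bound adapts the quadratic congruences of Manders and Adleman (1978). Related hardness results concern reachability (Fijalkow et al., 2019), zeros of recurrences (Jindal and Ouaknine, 2024) and closed-loop stability (Löfberg, 2026). There the system is part of the input, whereas our result holds for each fixed plant in a spectral class.

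Section 2 states the problem and Section 3 presents the method. Section 4 treats unstable and undamped modes, and Section 5 gives examples. The proofs are in Appendix A.

## 2. PROBLEM STATEMENT

Consider a stabilizable plant

$$x_{k+1}=Ax_k+Bu_k,\qquad x_0=x\in\mathbb R^n,\qquad u_k\in[-1,1]^p, \tag{1}$$

with the cost

$$J=\tfrac12\sum_{k=0}^{N-1}\left(x_k^\top Qx_k+u_k^\top Ru_k\right)+\tfrac12x_N^\top Px_N, \tag{2}$$

where $Q,R\succ0$ and $P\succeq0$. We allow $N=\infty$ and then omit the last term. Let $V_N(x)$ be the optimal cost, $u^\star$ the optimal input and $\kappa_N(x)=u_0^\star$. We write $\rho(A)$ for the spectral radius and $u_k[j]$ for the $j$th entry of $u_k$.

The five matrices are fixed, and the constants $c,C>0$ may depend on them. Their entries are reals whose digits are computable in polynomial time. Such numbers form a real closed field (Ko, 1991), so the eigenvalues and coordinate changes below are also computable in polynomial time.

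The *evaluation problem* is to compute $V_N(x)$ and $\kappa_N(x)$ within $\epsilon$, given a rational $x$, a rational $\epsilon\in(0,1)$, and $N$ in binary or $N=\infty$. "Polynomial time" refers to the bit length of these data. If $\rho(A)>1$, the cost can be infinite or have exponentially many digits. In that case only, we assume

$$V_N(x')\le1/\epsilon\quad\text{whenever }|x'-x|\le\epsilon. \tag{3}$$

Since $V_N\le CV_\infty$, every interior point of $\{V_\infty<\infty\}$ satisfies (3) for all $N$ once $\epsilon$ is small.

An *extremal* is a trajectory of (1) with costates such that

$$\lambda_k=Qx_k+A^\top\lambda_{k+1},\qquad u_k=\arg\min_{u\in[-1,1]^p}\left(\tfrac12u^\top Ru+\lambda_{k+1}^\top Bu\right), \tag{4}$$

and $\lambda_N=Px_N$. For $N=\infty$ the last condition is replaced by $(x_k,\lambda_k)\to0$. Summing the convexity inequalities of the stage costs shows that an extremal is optimal and that $\lambda_0\in\partial V_N(x_0)$.

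Let $\frac12x^\top P_jx$ be the unconstrained optimal cost for horizon $j$. The Riccati iterates $P_j$ converge exponentially to $P_\infty$. Let $v_k$ be the cost-to-go along the optimal trajectory. The *settling time* $N^\star$ is the first $k$ with $v_k\le\bar v:=\lambda_{\min}(R)/4$, or $N$ if there is none.

*Lemma 1.* (Settling) Let $\rho(A)\le1$.

1) Both $V_N(x)$ and $N^\star$ are at most $C(1+|x|)^C$.
2) If $N^\star\le N'\le N$, then the horizon $N'$ with terminal weight $P_{N-N'}$ gives the same optimal cost and the same first $N'$ inputs.
3) $V_N$ is convex and differentiable. The optimal trajectory is an extremal with $\lambda_k=\nabla V_{N-k}(x_k)$.

We use the ellipsoid method in the following form (Grötschel et al., 1988). Suppose that a convex function can be evaluated in polynomial time and has a Lipschitz constant of polynomial bit length. Then it can be minimized to prescribed accuracy in polynomial time over a given ball. The same holds over a rational polytope with vertices of polynomial bit length, provided that linear functions can be optimized on it in polynomial time.

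## 3. DETERMINATION OF THE OPTIMAL INPUT

*Theorem 2.* (Polynomial time) Assume that $A$ has no eigenvalue on the unit circle except possibly 1, and that $\operatorname{rank}(A-I,\ B_j)=n$ for every column $B_j$ of $B$. Then the evaluation problem, with (3) if $\rho(A)>1$, can be solved in polynomial time.

For a single input, the rank condition follows from stabilizability.

We describe the method for $\rho(A)\le1$, where the eigenvalue 1 has multiplicity $m\ge1$. Put $L=\log_2(2+|x|)$ and $K=\lceil C_KL\rceil$ with a large constant $C_K$. For a working horizon $N'$ as in Lemma 1, let $H$ be the Hessian of $J$ with respect to the inputs. Let $f_k^\star=Ru_k^\star+B^\top\lambda_{k+1}$ be the gradient at the optimum. If $f_k^\star[j]\ne0$, then $u_k^\star[j]=-\operatorname{sign}f_k^\star[j]$.

The first ingredient shows that this sign is easy to recognize at most times.

*Lemma 3.* (Few critical times) Fix a constant $C_1$ and let $\ell\ge K$. Call $k<N^\star-1$ *critical* if, for some $j$,

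$$|f_k^\star[j]|\le C_1(N^\star-k+\ell)^m\ell^m\quad\text{or}\quad f_k^\star[j]f_{k+1}^\star[j]\le0.$$

The critical times can be covered by $O(L)$ intervals of length $\ell$.

The second ingredient describes the input on an interval by only $2m$ moments per component.

*Lemma 4.* (Compression) Let $N'\le C(1+|x|)^C$, and take $s$ disjoint intervals, called blocks, of length at most $h$ in $[K,N'-K)$. Let $\Pi$ replace the input on each block by its least-squares polynomial fit of degree below $2m$. For every admissible $u$, the entries of $\Pi u$ are $O(1)$, and

$$|J(u)-J(\Pi u)|\le Csh^{2m+1},\qquad \|u-\Pi u\|_H^2\le Csh^{2m+1}.$$

The method maintains a piecewise polynomial input $w$, not necessarily admissible, with

$$\|w-u^\star\|_H\le\ell^{m+1/2}. \tag{5}$$

Let $\hat f$ approximate $\nabla J(w)$ entrywise within 1. The diagonal entries of $H$ at time $k$ are $O((N'-k)^{2m-1})$. Hence the Cauchy–Schwarz inequality gives, for a constant $C_0$,

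$$|\hat f_k[j]-f_k^\star[j]|\le e_k:=C_0(N'-k+\ell)^m\ell^m. \tag{6}$$

Call $k\in[K,N'-K)$ *undecided* if $|\hat f_k[j]|\le e_k$ or $\hat f_k[j]\hat f_{k+1}[j]\le0$ for some $j$.

**Algorithm 1** Screening and compression

**Require:** $x$, $N$, $\epsilon$

1. Let $N'$ be the smaller of $N$ and the bound in Lemma 1. Set $w=0$. Choose a power of two $\ell\ge K$ of size $(2+|x|)^{O(1)}$ that ensures (5).
2. Shorten $N'$ so that $N^\star\le N'\le N^\star+O(\ell)$, and truncate $w$.
3. Find the undecided times. At all other times in $[K,N'-K)$, fix $u_k=-\operatorname{sign}\hat f_k$.
4. If $\ell<2K$, minimize $J$ over the remaining inputs and **return** the result.
5. Cover the undecided times greedily by blocks of length $\lceil\ell/K\rceil$, cut off at $N'-K$. Release all inputs in these blocks.
6. Let $w$ approximately minimize $J$ over all $\Pi u$, where $u$ is admissible and takes the fixed values.
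7. Halve $\ell$ and go to 2.

There are $O(L)$ rounds, and each solves a convex program in $O(L^2)$ variables. Neither bound depends on $N$.

## 4. COMPUTATIONAL DEMAND AND THE SPECTRUM

### 4.1 Unstable modes

Unstable poles can be removed without changing the input constraints. Let $V_N^*(\lambda)=\sup_x(\lambda^\top x-V_N(x))$ be the convex conjugate. Conjugate value functions were used for saturated control by Goebel (2005), and pole reflection is classical for the unconstrained problem.

*Lemma 5.* (Reflection) There is a matrix $Y\succeq0$ with the following property. Keep $B$ and $R$, and put

$$\tilde A=A(I+YQ)^{-1},\qquad\tilde Q=(Q^{-1}+Y)^{-1},\qquad\tilde P=P(I+YP)^{-1}.$$

Then $\tilde A$ has the eigenvalues of $A$, with those outside the unit circle replaced by their reciprocals. The left eigenvectors for eigenvalues on the circle are unchanged. For all $1\le N\le\infty$,

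$$V_N^*(\lambda)=\tilde V_N^*(\lambda)-\tfrac12\lambda^\top Y\lambda. \tag{7}$$

This reduces Theorem 2 to the case $\rho(A)\le1$.

### 4.2 Undamped modes

We now assume that every eigenvalue $\gamma\ne1$ on the unit circle satisfies

$$|\gamma^k-1|\ge ck^{-C}\qquad(k\ge1). \tag{8}$$

Baker (1975, Theorem 3.1) bounds a nonzero linear form in 1 and fixed logarithms of algebraic numbers from below. For algebraic coefficients of bounded degree, the bound is a negative power of their height. Hence (8) holds for algebraic $\gamma$ that are not roots of unity, and for $\gamma=e^{i\omega}$ with real algebraic $\omega\ne0$. In particular, it holds whenever a continuous-time plant with rational data is sampled with a rational period.

*Theorem 6.* (Hardness) Let $p=1$ and $\rho(A)\le1$. Assume that $A$ has the eigenvalue 1 and another eigenvalue on the unit circle, and that (8) holds. Then, for every choice of the weights, computing $V_\infty(x)$ within any fixed absolute error is #P-hard under polynomial-time Turing reductions. The same holds for $V_N(x)$ with finite $N$ given in binary.

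Theorems 2 and 6 together give the following classification.

*Corollary 7.* (Dichotomy) Let $p=1$ and $\rho(A)\le1$, let 1 be an eigenvalue, and assume (8). The evaluation problem is solvable in polynomial time if 1 is the only eigenvalue on the unit circle. Otherwise it is #P-hard.

*Remark 8.* (Scope) Theorem 6 concerns the optimal cost and makes no claim about $\kappa_N$ alone. Its hard states have polynomial bit length but exponential magnitude. By Lemma 1, states of polynomial magnitude are always easy when $\rho(A)\le1$.

## 5. EXAMPLE

Take a rational minimal realization of $1/(s(s^2+2\zeta s+1))$ with rational damping $\zeta$, sampled with period 0.2. For $\zeta>0$ the evaluation problem is polynomial. For $\zeta<0$ the plant is exponentially unstable, and the problem is still polynomial under (3). For $\zeta=0$ the plant is Lyapunov stable, and its optimal cost is #P-hard.

Next take the chain of five masses of Kögel and Findeisen (2011) and remove the walls. This creates a double integrator. With one force on the first mass, Theorem 6 applies. If equal dampers of any positive rational strength join neighbouring masses, Theorem 2 applies, also with forces at both ends. The original chain with walls is covered by neither theorem.

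## 6. CONCLUSIONS

Under the assumptions of Theorem 2, the control problem can be solved without visiting each stage of the saturated phase. Integrator chains of any fixed length do not prevent this, and neither does exponential instability under (3). An undamped mode does prevent it for the plants of Theorem 6, unless all #P functions are computable in polynomial time.

The algorithm uses the ellipsoid method, and we claim no practical speedup. Several independent integrator chains, other roots of unity, and undamped plants without an integrator remain untreated.

## REFERENCES

Baker, A. (1975). *Transcendental Number Theory*. Cambridge University Press.

Bemporad, A., Morari, M., Dua, V., and Pistikopoulos, E. (2002). The explicit linear quadratic regulator for constrained systems. *Automatica*, 38, 3–20.

Cagienard, R., Grieder, P., Kerrigan, E.C., and Morari, M. (2007). Move blocking strategies in receding horizon control. *J. Process Control*, 17, 563–570.

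Chmielewski, D. and Manousiouthakis, V. (1996). On constrained infinite-time linear quadratic optimal control. *Systems & Control Letters*, 29, 121–129.

Dong, S., Lee, Y.T., and Ye, G. (2021). A nearly-linear time algorithm for linear programs with small treewidth. arXiv:2011.05365.

El Ghaoui, L., Viallon, V., and Rabbani, T. (2012). Safe feature elimination in sparse supervised learning. *Pacific J. Optimization*, 8, 667–698.

Fijalkow, N., Ouaknine, J., Pouly, A., Sousa-Pinto, J., and Worrell, J. (2019). On the decidability of reachability in linear time-invariant systems. arXiv:1802.06575.

Fuller, A.T. (1960). Relay control systems optimized for various performance criteria. In *First IFAC World Congress*.

Goebel, R. (2005). Stabilizing a linear system with saturation through optimal control. *IEEE Trans. Automatic Control*, 50, 650–655.

Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

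Jindal, G. and Ouaknine, J. (2024). On the counting complexity of the Skolem problem. arXiv:2403.00098.

Ko, K.-I. (1991). *Complexity Theory of Real Functions*. Birkhäuser.

Kögel, M. and Findeisen, R. (2011). A Fast Gradient method for embedded linear predictive control. In *18th IFAC World Congress*.

Löfberg, J. (2026). The global asymptotic stability problem for linear MPC is undecidable. arXiv:2609.09930.

Manders, K. and Adleman, L. (1978). NP-complete decision problems for binary quadratics. *J. Computer and System Sciences*, 16, 168–184.

McInerney, I., Kerrigan, E.C., and Constantinides, G.A. (2020). Horizon-independent preconditioner design for linear predictive control. arXiv:2010.08572.

Pannocchia, G., Rawlings, J.B., Mayne, D.Q., and Mancuso, G.M. (2015). Whither discrete time model predictive control? *IEEE Trans. Automatic Control*, 60, 246–252.

Rao, C., Wright, S., and Rawlings, J. (1998). Application of interior-point methods to model predictive control. *J. Optimization Theory and Applications*, 99, 723–757.

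Scokaert, P. and Rawlings, J. (1998). Constrained linear quadratic regulation. *IEEE Trans. Automatic Control*, 43, 1163–1169.

Simon, J. (1977). On the difference between one and many. In *ICALP*, 480–491.

Stathopoulos, G., Korda, M., and Jones, C.N. (2015). Solving the infinite-horizon constrained LQR problem using accelerated dual proximal methods. arXiv:1501.04352.

## Appendix A. PROOFS

For $\rho(A)\le1$ we use coordinates with $A=\operatorname{diag}(A_c,A_s)$. The *centre* part $A_c$ has its spectrum on the unit circle, and $\rho(A_s)<1$. We split $x$, $\lambda$ and $B$ accordingly. The pair $(A_c,B_c)$ is controllable. The symbol $\Delta$ denotes the forward difference in time.

For a polynomial $q$ of degree below a fixed $d$, rescaling and equivalence of norms give

$$\sum_{k<t}|q(k)|\ge c\sum_{i<d}t^{i+1}|\Delta^iq(0)|\qquad(t\ge d). \tag{A.1}$$

Applying this to each Jordan coordinate yields

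$$\sum_{k<t}|A_c^kz|\ge ct|z|\qquad(t\ge n), \tag{A.2}$$

and likewise for $A_c^{-\top}$.

### A.1 Proof of Lemma 1

The centre states that can be steered to zero in $t$ steps form a convex set with support function $\sum_{k=1}^t\|B_c^\top(A_c^{-\top})^k\mu\|_1$. By controllability, the $n$ terms starting at $k$ sum to at least $c|(A_c^{-\top})^k\mu|$. By (A.2), the set contains a ball of radius $ct$ for large $t$. Steering $x^c$ to zero in $O(1+|x|)$ steps and then using zero input proves the bound on $V_N$.

An unconstrained optimum of cost below $2\bar v$ is admissible. So $V_j$ equals $\frac12x^\top P_jx$ near every point where either function is at most $\bar v$. A local minimum of a convex function is global, which gives 2).

It also follows that $|x_k|\ge c$ for $k<N^\star$. Each such step lowers $v_k$ by a constant, so $N^\star\le CV_N(x)$.

By 2), on bounded sets of states the problem is a single finite strictly convex program. Its optimality conditions and Danskin's theorem give 3). □

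### A.2 Proof of Lemma 3

By the rank condition, we can write $x^c=y$ and $A_c=I+S$, where $(Sy)_i=y_{i+1}$ and $y_{m+1}=0$. We can take the first column of $B_c$ to be the $m$th unit vector. Every column then has a nonzero last entry. For $k\ge K$ we have $x_k^s=O(1)$.

*Settling time.* We first prove

$$N^\star-k\le Cv_k^{1/(2m+1)}\qquad(k\ge K). \tag{A.3}$$

Let $y$ be the centre state at time $k$. By (A.1), the support function in A.1 is at least $c\sum_it^{m+1-i}|\mu_i|$ for $t\ge m$. If $|y_i|\le ct^{m+1-i}$ for all $i$, we can therefore steer $y$ to zero in $t$ steps, and $v_k\le Ct^{2m+1}$. Thus, if $\sigma=v_k^{1/(2m+1)}$ is large, some $i$ has $|y_i|\ge c\sigma^{m+1-i}$.

After $j<t$ further steps, the first coordinate equals $\sum_i\binom j{i-1}y_i+O(t^m)$. For $m\le t\le N-k$, (A.1) gives

$$\max_i|y_i|t^{i-1}\le C\left(\sqrt{(v_k-v_{k+t})/t}+t^m\right). \tag{A.4}$$

Take $t=\lceil\theta\sigma\rceil$ with a small constant $\theta$. The left side is at least $c\theta^{-1}t^m$, so $v_k-v_{k+t}\ge t^{2m+1}\ge cv_k$. Hence within $O(\sigma)$ steps either the horizon ends or the cost-to-go falls by a fixed factor. Once it is bounded, $O(1)$ steps remain by A.1. Summing a geometric series proves (A.3).

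*Growth of the gradient.* Discard the first $K$ and the last $C_2\ell$ times before $N^\star$, with $C_2$ large. For a remaining time $k_0$, put $\tau=N^\star-k_0$ and $Z=\sqrt{v_{k_0}/\tau}$. By (A.3), $Z\ge c\tau^m$.

By (A.4), $|y_i|\le CZ\tau^{1-i}$ at time $k_0$. Consequently $x_k=O(Z)$ on $[k_0,N^\star]$, and $\lambda_{N^\star}=P_{N-N^\star}x_{N^\star}=O(Z)$. On this interval, (4) gives

$$\lambda_k^s=O(Z),\qquad\Delta\lambda_k^c=-S^\top\lambda_{k+1}^c+O(Z),\qquad\lambda_k^c[i]=O(Z\tau^i).$$

Convexity gives $Z^2\tau=v_{k_0}\le\lambda_{k_0}^\top x_{k_0}$. Therefore $|\lambda_{k_0}^c[i]|\ge cZ\tau^i$ for some $i\in\{1,\dots,m\}$. This entry changes by $O(Z\tau^{i-1})$ per step. It keeps its sign and half its size on a window of length $c\tau$.

Let $b$ be the $j$th column of $B_c$ and put $\varphi_k=b^\top\lambda_{k+1}^c$. Then $f_k^\star[j]=\varphi_k+O(Z)$. For $d=m-i$,

$$\Delta^d\varphi_k=(-1)^db_m\lambda^c_{k+1+d}[i]+O(Z\tau^{i-1}).$$

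After a change of sign, $\Delta^d\varphi\ge cZ\tau^{m-d}$ on the window.

*Counting.* Suppose that the window contains $d+1$ times that are critical for input $j$ and at least $\ell$ apart. For each such $k$, one of $k,k+1$ has $\varphi\le CZ\ell^m$, and one has $\varphi\ge-CZ\ell^m$.

The weights of a divided difference alternate in sign. Choosing the nodes accordingly gives a $d$th divided difference of at most $CZ\ell^{m-d}$. But a divided difference on integer nodes is a convex combination of the values $\Delta^d\varphi/d!$ between them, so it is at least $cZ\tau^{m-d}$. Since $d<m$ and $\tau\ge C_2\ell$, this is a contradiction for large $C_2$.

Each window therefore needs $O(1)$ intervals of length $\ell$. There are $O(\log N^\star)=O(L)$ windows. □

### A.3 Proof of Lemma 4

On blocks of length at most $2m$, $\Pi$ is the identity. On longer blocks, (A.1) and Newton's formula bound the maximum of the fit by a constant times its root mean square, which is at most 1.

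Consider any input $w$ with entries $O(1)$. Its gradient is $f_k=Rw_k+B^\top\lambda_{k+1}$, where $\lambda$ obeys the linear recursion in (4). Since $S^m=0$, we have $\Delta^mx_k=O(1)$ for $k\ge K$. Hence $\Delta^m\lambda$ obeys the backward recursion with bounded forcing, and its terminal values are polynomial in $|x|$. The same argument in reverse time gives $\Delta^{2m}f=O(1)$ within the blocks.

On each block, $f$ is therefore within $O(h^{2m})$ of a polynomial of degree below $2m$. The vector $d=u-\Pi u$ is orthogonal to these polynomials, so $|d^\top f|\le Csh^{2m+1}$. The choice $w=(u+\Pi u)/2$ gives the first inequality. The choice $w=d$ with zero initial state gives the second. □

### A.4 Proof of Theorem 2 for $\rho(A)\le1$

If $m=0$, the state is bounded after $K$ steps. Then $N^\star=O(L)$, and we solve the truncated problem directly. Let $m\ge1$.

*Line 2.* Put $\vartheta=\ell^{m+1/2}$, so that $\vartheta^2>\bar v$. Let $t_k$ be the square root of the cost of $w$ from time $k$ on. By (5) and the triangle inequality, $|t_k-\sqrt{v_k}|\le\vartheta$. Bisection with approximate values gives one of two outcomes:

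- $t_{N'}\ge2\vartheta$. Then $v_{N'}>\bar v$, so $N'=N^\star$ already.
- Some $j$ has $t_j\le3\vartheta$, and $j=0$ or $t_{j-1}\ge2\vartheta$. Then $j\le N^\star\le j+C\ell$ by (A.3) and $K\le\ell$. We replace $N'$ by $\min(N',j+C\ell)$.

The new terminal weight is the unconstrained minimal tail cost. Truncation therefore does not increase $\|w-u^\star\|_H$.

*Lines 3 to 7.* By (6), all fixed values agree with $u^\star$. If $k$ is undecided, then $k$ or $k+1$ is critical, or $k\ge N^\star-2$. By Lemma 3, the undecided times lie in $O(L)$ intervals of length $\ell$. Greedy covering is optimal, so $s=O(LK)$.

The bound in Lemma 4 is then $\eta=O(LK^{-2m}\ell^{2m+1})$, with a constant independent of $C_K$. Solve line 6 within $\eta$ and write $w=\Pi u$. Then

$$J(u)\le J(w)+\eta\le J(\Pi u^\star)+2\eta\le J(u^\star)+3\eta.$$

Hence $\|u-u^\star\|_H^2\le6\eta$ and $\|w-u^\star\|_H\le4\sqrt\eta$. For large $C_K$ this is (5) with $\ell/2$ in place of $\ell$.

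In line 4 there are $O(L^2)$ free inputs, and the reduced problem is exact. Solving it within $c\epsilon^2$ gives both outputs, because $H\succeq\lambda_{\min}(R)I$.

*Running time.* The fixed inputs are constant between consecutive blocks, so $w$ has $O(L^2)$ polynomial pieces. Each piece is generated by an autonomous system of fixed dimension. States, costates and cost sums can therefore be evaluated at any time index by repeated squaring. There are $O(L)$ squarings, and all matrix powers have norm $2^{O(L)}$, so polynomial precision suffices. The terminal weight is computable because $P_j$ converges exponentially.

On a piece, $\nabla J(w)$ is a polynomial of degree below $4m$ plus terms that decay exponentially from the two ends. We evaluate $O(L)$ entries at each end individually and interpolate the rest. This gives a rational piecewise polynomial $\hat f$, and root isolation finds the undecided times.

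In line 6, each block and input contributes the moment vector $(\sum_kk^iu_k[j])_{i<2m}$. It ranges over a centrally symmetric polytope whose vertices have $O(L)$ bits. Blocks of length at most $2m$ are kept as individual inputs, so these polytopes are full-dimensional. Maximizing a linear function means choosing $u_k[j]$ as the sign of a given polynomial, which needs only root isolation and power sums. The ellipsoid method thus applies, and a slight shrinking makes its output feasible. The moments determine $w$, so $u$ is never constructed. □

### A.5 Proof of Lemma 5 and completion of Theorem 2

Let the columns of $U$ be a basis of the invariant subspace for the eigenvalues outside the unit circle, with $AU=UA_u$. Put

$$\Sigma=\sum_{k\ge1}(A_u^{-k})^\top U^\top QUA_u^{-k},\qquad Y=U\Sigma^{-1}U^\top.$$

From $A_u^\top\Sigma A_u=\Sigma+U^\top QU$ we get $\tilde AU=U\Sigma^{-1}A_u^{-\top}\Sigma$, and hence $\tilde AYA^\top=Y$. Moreover, $A-\tilde A=\tilde AYQ$ maps into the range of $U$. So $A$ and $\tilde A$ agree on the quotient by this range, which proves the spectral claims.

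Take an extremal $(\tilde x,\lambda,u)$ of the reflected problem and put $x_k=\tilde x_k-Y\lambda_k$. Note that $\tilde A=AQ^{-1}\tilde Q$. Multiplying the costate equation by $\tilde Q^{-1}$ gives $\lambda_k=Qx_k+A^\top\lambda_{k+1}$. Next,

$$\tilde A\tilde x_k=AQ^{-1}(\lambda_k-\tilde A^\top\lambda_{k+1})=Ax_k+AY\tilde A^\top\lambda_{k+1}=Ax_k+Y\lambda_{k+1},$$

so (1) holds. Finally, $\lambda_N=\tilde P\tilde x_N$ gives $\lambda_N=Px_N$, and convergence to zero is preserved. Thus $(x,\lambda,u)$ is an extremal of the original problem.

The function $\tilde V_N$ is differentiable and strongly convex, so every $\lambda$ occurs as $\lambda_0$. Therefore $\nabla\tilde V_N^*(\lambda)-Y\lambda$ is a continuous selection of subgradients of $V_N^*$, and hence its gradient. Both conjugates vanish at zero, which proves (7).

For Theorem 2, the case $N=1$ is immediate, so let $N\ge2$. By A.4 and convex maximization over a ball of radius $O(|\lambda|)$, we can evaluate $\tilde V_{N-1}^*$ in polynomial time. By (7) the same holds for $V_{N-1}^*$.

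By (3), $V_N$ has a subgradient $\lambda_0$ at $x$ with $|\lambda_0|\le\epsilon^{-2}$. The reflected extremal from $x+Y\lambda_0$ yields an extremal from $x$. By Lemma 1 and convexity, $|\lambda_1|$ is polynomial in $|x|$ and $1/\epsilon$. Consider the concave function

$$\Psi(\mu)=\tfrac12x^\top Qx+\mu^\top Ax-V_{N-1}^*(\mu)+\min_{u\in[-1,1]^p}\left(\tfrac12u^\top Ru+\mu^\top Bu\right),$$

with inner minimizer $u(\mu)$. Fenchel's inequality at $x_1$ gives

$$\Psi(\mu)\le V_N(x)-\tfrac12\|u(\mu)-\kappa_N(x)\|_R^2,$$

and $\Psi(\lambda_1)=V_N(x)$. Maximizing $\Psi$ within $c\epsilon^2$ over a ball containing $\lambda_1$ gives both outputs. □

### A.6 A counting problem

Write $z_-=\max(0,-z)$. Notation from A.2 to A.5 is not carried over.

*Lemma 9.* (Drifting cosine) Fix $\gamma=e^{i\omega}$ satisfying (8), a sign $\varsigma$ and a constant $E_0$. Put

$$h_k=1-\cos\omega k+c_1\sin\omega k+c_2-c_3k.$$

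Computing $T=\sum_{0\le k<M}(h_k)_-$ within $\delta^2/200$ is #P-hard. This remains so if we assume, for some $E\ge E_0$, that

$$0<\delta\le E^{-100},\quad|c_1|\le E\delta,\quad|c_2|\le E\delta^2,\quad\delta^3\le\varsigma c_3\le E\delta^3,\quad 2\le M\le E/\delta,$$

and that at most $E^3$ times $k<M$ are *near*, meaning $|\gamma^k-1|\le E^2\delta$. The reduction supplies the real parameters to any precision, and $\log(1/\delta)$ is polynomial in the size of its input.

**Proof.** *Congruence.* Given positive integers $z_1,\dots,z_d$, it is #P-hard to find the number $\nu$ of sign vectors with $\sum_i\pm z_i=0$ (Simon, 1977).

Put $Z=4\sum_iz_i$. Let $\beta_i$ be the least power of the $i$th odd prime with $\beta_i\ge8dZ$, and let $\beta=\prod_i\beta_i$. Choose an integer $t_i$ coprime to $\beta_i$ within 1 of $\beta_iz_i/Z$. Set

$$\xi_i=t_i\beta/\beta_i,\qquad\alpha=\Big(\sum_i\xi_i\Big)^2\bmod\beta,\qquad X=\beta/(2Z).$$

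By the Chinese remainder theorem, the roots of $\xi^2\equiv\alpha\pmod\beta$ in $(-\beta/2,\beta/2)$ are the $2^d$ distinct nonzero numbers $\sum_i\pm\xi_i$. Each is within $X/4$ of $2X\sum_i\pm z_i$. Hence exactly $\nu/2$ roots lie in $(-1,7X/4)$, and all of these lie in $[1,X/4]$.

*Lattice.* Put $\Gamma=C\beta^3$ with a large integer $C$, and $E=\Gamma^3$. Let $q<E^{101}\le q'$ be consecutive convergent denominators of $\omega/2\pi$. By (8), $q'\le E^{O(1)}$, and both can be found in polynomial time.

Let $\delta_0,\delta_1$ be the residues of $q\omega,q'\omega$ modulo $2\pi$ that are closest to zero. After replacing $\omega$ by $-\omega$ if necessary,

$$-\delta_0<\delta_1<0,\qquad\pi<q'\delta_0<2\pi,\qquad q'\delta_0-q\delta_1=2\pi.$$

Set $a=q'+\Gamma q$, $\delta=\delta_1+\Gamma\delta_0$, $M=\lceil aX\rceil$ and $G=\varsigma\beta a\delta/2\pi$. Then $\pi(\Gamma-1)\le a\delta\le2\pi\Gamma(\Gamma+1)$ and $\delta\le E^{-100}$.

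The pairs $(k,\theta)$ with $k\in\mathbb Z$ and $\theta\equiv\omega k\pmod{2\pi}$ are exactly

$$k=a\xi+q\zeta,\qquad\theta=\delta\xi+\delta_0\zeta,\qquad\xi,\zeta\in\mathbb Z.$$

For $0\le k<M$ take $\theta\in(-\pi,\pi]$ and $t=\theta/\delta$. Then

$$t=\xi+O(|\zeta|/\Gamma),\qquad k/a=\xi+O(|\zeta|/\Gamma),\qquad G(t-k/a)=\varsigma\beta\zeta. \tag{A.5}$$

For each $\zeta$, at most $X+1$ values of $\xi$ occur. So there are $O(X\Gamma^2E^2)\le E^3$ near times.

*Three sums.* Define

$$r=\frac{2(1-\cos\theta)}{\delta^2},\quad s=\frac{\sin\theta}\delta,\quad f=r-\alpha+G\Big(s-\frac ka\Big),\quad e=\frac12\Big(1+\frac{2s}G+\frac r{G^2}\Big).$$

For $j\in\{-1,0,1\}$, the sequence $(f+je)\delta^2/(2+jG^{-2})$ has the form $h_k$ and satisfies the stated bounds. Since $s^2\le r$, we have $e\ge0$ and

$$(f+e)_-+(f-e)_--2f_-=\max(0,e-|f|).$$

Three values of $T$ thus give $\sum_k\max(0,e-|f|)$ within $1/20$. We show that this sum is $\nu/4+O(\beta^3/\Gamma)$, which determines $\nu$.

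If $|t|>10|G|$, then $r\ge0.4t^2$ and $|s|\le|t|$ give $f\ge t^2/4>e$. Such times contribute nothing.

Otherwise, replacing $(r,s)$ by $(t^2,t)$ changes $f$ and $e$ by $O(\delta^2G^4)\le G^{-2}$, and $e\le61$. A contributing time therefore satisfies

$$|t^2-\alpha+G(t-k/a)|\le62. \tag{A.6}$$

Thus $|t(t+G)|\le2|G|X$, which leaves two cases.

If $|t+G|\le4X$, then $e\le9X^2/G^2$. By (A.5) there are $O(X^2|G|/\beta)$ such times. Together they contribute $O(\beta^2/\Gamma)$.

If $|t|\le4X$, then (A.5) and (A.6) give $\zeta=O(\beta)$. Hence $\xi\in(-1,7X/4)$, and

$$f=\xi^2-\alpha+\varsigma\beta\zeta+O(\beta^2/\Gamma),\qquad e=\tfrac12+O(1/\Gamma).$$

The contribution is $\frac12+O(\beta^2/\Gamma)$ if the integer $\xi^2-\alpha+\varsigma\beta\zeta$ vanishes, and zero otherwise. Conversely, by (A.5), each root in $[1,X/4]$ yields exactly one such time. As $\nu\le\beta$, the claim follows. □

For large $E_0$, the lemma tolerates perturbations. Suppose that

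$$\tilde h_k-h_k=O(E^2\delta^2)\ \text{ for all }k<M,\qquad\tilde h_k-h_k=O(E^3\delta^{7/3})\ \text{ at near times}. \tag{A.7}$$

At times that are not near, the term $1-\cos\omega k=|\gamma^k-1|^2/2$ dominates, and both sequences are positive. Therefore $\sum_k(\tilde h_k)_-=T+O(E^6\delta^{7/3})$, which is accurate enough.

### A.7 Proof of Theorem 6

For $N\ge C(1+|x|)^C$, Lemma 1 gives $|V_N(x)-V_\infty(x)|=O(1)$. It therefore suffices to compute $T$ from an oracle for $V=V_\infty$ with bounded error.

**Step 1: the cost of holding the input.** Consider admissible trajectories $\mathbf x$ of finite cost that start in the centre subspace. Write their cost as $\frac12\|\mathbf x\|^2$, with inner product $\langle\cdot,\cdot\rangle$. For a centre vector $\lambda$, put

$$\Phi(\mathbf x)=\lambda^\top x_0-\tfrac12\|\mathbf x\|^2.$$

Let $W(\lambda)$ be the maximum of $\Phi$, and $W^-(\lambda)$ the maximum subject to $u_0=\dots=u_{M-1}=-1$.

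Both are maxima of concave functions of $x_0$ that the oracle evaluates. We maximize by nested trisection over the boundedly many coordinates. By concavity, each trisection step loses at most twice the evaluation error. This gives $W$, $W^-$ and approximate maximizers in polynomial time, with an error in value that is polylogarithmic in $|\lambda|$ and $M$. That error is negligible below.

Put $b_k=A_c^{-k-1}B_c$. Let $\mathbf p^k$ be the trajectory that starts at $-b_k$ and has a single unit input at time $k$. Its centre part vanishes after that time, so $\|\mathbf p^k\|\le M^C$ for $k<M$. With $F_k(\mathbf x)=\lambda^\top b_k+\langle\mathbf x,\mathbf p^k\rangle$,

$$\Phi\Big(\mathbf x+\sum_{k<M}d_k\mathbf p^k\Big)=\Phi(\mathbf x)-\sum_{k<M}d_kF_k(\mathbf x)-\tfrac12\Big\|\sum_{k<M}d_k\mathbf p^k\Big\|^2.$$

Let $\mathbf x'$ attain $W^-$. Obtain $\mathbf x''$ from the maximizer for $W$ by subtracting multiples $d_k\in[0,2]$ of the $\mathbf p^k$, so that its first $M$ inputs become $-1$. Adding $2\mathbf p^k$ to $\mathbf x'$ wherever $F_k(\mathbf x')<0$ gives the first of the inequalities

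$$2\sum_kF_k(\mathbf x')_--2\Big(\sum_k\|\mathbf p^k\|\Big)^2\le W-W^-\le W-\Phi(\mathbf x'')\le2\sum_kF_k(\mathbf x'')_-. \tag{A.8}$$

By controllability, the sequences $\mu^\top b_k$ are exactly the real exponential polynomials belonging to the spectrum of $A_c$, counted with multiplicity.

**Step 2: a repeated eigenvalue on the circle.** If 1 is repeated, choose any other eigenvalue $\gamma$ on the circle and put $\tilde h=h$. If some $\gamma\ne1$ is repeated, use this $\gamma$ and obtain $\tilde h$ by replacing $c_3k$ with $c_3k\cos\omega k$. In both cases (A.7) holds, and $\tilde h_k=\mu^\top b_k$ for some $\mu=O(1)$.

Take $\lambda=\Lambda\mu$. Comparison with $-\sum_k\mathbf p^k$ shows that both maximizers have $\Phi\ge-M^C\Lambda$. By (A.2), $|x_0|\le C(\|\mathbf x\|/\sqrt t+t^n)$ for $t\ge n$. Hence both satisfy

$$\|\mathbf x\|^2\le C\Lambda\left(\|\mathbf x\|/\sqrt t+t^n+M^C\right).$$

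With $t=\lceil\Lambda^{1/(n+1)}\rceil$, we get $\|\mathbf x'\|,\|\mathbf x''\|\le M^C\Lambda^{1-1/(2n+2)}$. Now (A.8) gives

$$\frac{W-W^-}{2\Lambda}=\sum_k(\tilde h_k)_-+O\left(M^C\Lambda^{-1/(2n+2)}\right).$$

Taking $\Lambda$ to be a large fixed power of $1/\delta$ finishes this case.

**Step 3: symmetry in the remaining case.** Now all eigenvalues on the circle are simple. The sequences $\mu^\top b_k$ are then bounded, and the drift $c_3k$ has to come from the state cost.

Let $Q_c$ be the centre block of $Q$. The Cesàro mean of $(A_c^j)^\top Q_cA_c^j$ is positive definite and invariant under $A_c$. Choose coordinates in which it is the identity. Then $A_c$ is orthogonal, and

$$\sum_{j<k}(A_c^j)^\top Q_cA_c^j=kI+O(1). \tag{A.9}$$

The steering argument in A.1 gives $V(x)\le C(1+|x|)^3$. For centre vectors we also have $V(x)\ge c|x|^3$, because $|x^c|$ changes by $O(1)$ per step.

For large $\Lambda$, consider centre vectors $x=O(\Lambda)$ and $\lambda=O(\Lambda^2)$. In this range $V$ is $O(\Lambda^2)$-Lipschitz, the maximizer for $W(\lambda)$ is $O(\Lambda)$, and $W$ is $O(\Lambda)$-Lipschitz. Put $D(\lambda,x)=W(\lambda)+V(x)-\lambda^\top x\ge0$. We claim that

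$$|x-x'|^3\le C\left(D(\lambda,x)+D(\lambda,x')\right), \tag{A.10}$$

$$D(\lambda,A_c^kx)=D(\lambda,x)+\lambda^\top(x-A_c^kx)+O(k\Lambda^2)\qquad(0\le k\le\Lambda). \tag{A.11}$$

The half sum and half difference of two admissible trajectories are admissible. The parallelogram law therefore gives $V(x)+V(x')-2V(\frac{x+x'}2)\ge2V(\frac{x-x'}2)$, which proves (A.10).

Using zero input for $k$ steps gives $V(x)\le V(A_c^kx)+O(k\Lambda^2)$. Conversely, the optimal trajectory has $x_k=A_c^kx+O(k)$ and $V(x_k)\le V(x)$. With the Lipschitz bound, this proves (A.11).

Let $\mathcal G$ be the compact group obtained as the closure of the powers of $A_c$. Suppose that $\lambda/\Lambda^2\to\eta$, $x/\Lambda\to z$ and $D(\lambda,x)=o(\Lambda^3)$ as $\Lambda\to\infty$. Then (A.10) and (A.11) imply

$$|z-gz|^3\le C\eta^\top(z-gz)\qquad(g\in\mathcal G). \tag{A.12}$$

Choose an eigenvalue $\gamma\ne1$ of $A_c$ such that no $\gamma^j$ with $|j|\ge2$ is an eigenvalue. This is possible because the spectrum is finite and (8) excludes roots of unity other than 1.

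Put $b=A_c^{-1}B_c$. Let $b^0$ and $b^1$ be its orthogonal projections onto the eigenspace of 1 and the invariant plane of $\gamma$. Both are nonzero by controllability. The vector

$$\mu_0=b^0/|b^0|^2-b^1/|b^1|^2$$

satisfies $\mu_0^\top b_k=1-\cos\omega k$. Let $x(\Lambda)$ be the initial state that attains $W(\Lambda^2\mu_0)$.

**Step 4: the drift does not vanish.** We show that $|b^\top x(\Lambda)|\ge c\Lambda$ for large $\Lambda$. Otherwise $x(\Lambda)/\Lambda\to z$ along a sequence, with $b^\top z=0$.

Consider any eigenvalue $\gamma'\notin\{1,\gamma,\bar\gamma\}$ of $A_c$. Some $g\in\mathcal G$ is the identity on the plane of $\gamma$ but not on that of $\gamma'$. If there were none, $\gamma^k\mapsto\gamma'^k$ would extend to a character of the circle, and $\gamma'$ would be a power of $\gamma$. By (A.12) with $\eta=\mu_0$, $z$ has no component in the plane of $\gamma'$.

Also, $\mu_0^\top gz\le\mu_0^\top z$ for all $g$. So the component of $z$ in the plane of $\gamma$ is parallel to $b^1$. Together with $b^\top z=0$, this gives $z=\xi\mu_0$. Here $\xi>0$, because the cubic upper bound on $V$ gives $W(\Lambda^2\mu_0)\ge c\Lambda^3$.

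Follow the optimal trajectory from $x(\Lambda)$, which has $\lambda_0^c=\Lambda^2\mu_0$. Put $z_k=A_c^{-k}x_k^c$ and $\eta_k=A_c^{-k}\lambda_k^c$. For $k=O(\Lambda)$ we have $x_k^s=O(1)$ and $\lambda_k^s=O(\Lambda)$, and

$$\Delta z_k=b_ku_k,\qquad\Delta\eta_k=-A_c^{-k}Q_cA_c^kz_k+O(1),\qquad B^\top\lambda_{k+1}=\eta_{k+1}^\top b_k+O(\Lambda).$$

In the time $t=k/\Lambda$, a subsequence of $(z_k/\Lambda,\eta_k/\Lambda^2)$ converges locally uniformly to Lipschitz functions $(z(t),\eta(t))$. By (A.9), $\dot\eta=-z$. Since $\lambda_k=\nabla V(x_k)$, we have $D(\lambda_k^c,x_k^c)=O(\Lambda^2)$. As $\mathcal G$ is commutative and orthogonal, (A.12) holds for $(z(t),\eta(t))$ at every $t$.

The vectors $b_k$ have mean $b^0$. Wherever $\inf_k\eta(t)^\top b_k>0$, the input is $-1$, and so $\dot z=-b^0$.

For small $t$ we have $\eta(t)=(1-\xi t)\mu_0+O(t^2)$. So up to time $t$ the input is $-1$ unless $1-\cos\omega k=O(t^2)$. By equidistribution, the exceptional times have density $O(t)$. Hence

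$$z(t)=\xi\mu_0-tb^0+O(t^2),\qquad\eta(t)=(1-\xi t)\mu_0+\tfrac12t^2b^0+O(t^3).$$

Thus $\inf_k\eta(t)^\top b_k>0$ for small $t>0$, and both error terms in fact vanish. The exact formulas give $\eta(t)^\top b_k\ge\frac12t^2|b^0|^2$ for $t\le1/\xi$, so they persist up to $t=1/\xi$.

At that time $\eta$ is fixed by $\mathcal G$, and by (A.12) so is $z$. But $z$ has the nonzero component $-\xi b^1/|b^1|^2$ in the plane of $\gamma$. This is a contradiction.

**Step 5: tuning the drift.** By (A.10), $x(\Lambda+1)-x(\Lambda)=O(\Lambda^{2/3})$, and the oracle yields $x(\Lambda)$ within the same error. By Step 4, $|b^\top x(\Lambda)|$ is of order $\Lambda$, so $b^\top x(\Lambda)$ has a fixed sign $\varsigma$ for large $\Lambda$. We use this sign in Lemma 9. Bisection over the integers finds a $\Lambda$ of order $1/|c_3|$ with

$$b^\top x(\Lambda)/\Lambda^2=c_3+O(\Lambda^{-4/3}).$$

In particular, $M/\Lambda=O(E^2\delta^2)$.

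Choose $\mu$ with $\mu^\top b_k=h_k+c_3k$. Then $\mu=\mu_0+O(E\delta)$. Put $\lambda=\Lambda^2\mu$. A trajectory with $x_0=O(\Lambda)$ has $x_j=A_c^jx_0+O(j)$, so (A.9) gives

$$F_k(\mathbf x)=\Lambda^2\mu^\top b_k-k\,b^\top A_c^kx_0+O(\Lambda+M^2). \tag{A.13}$$

This applies to $\mathbf x''$. By (A.8), the initial states of both $\mathbf x'$ and $\mathbf x''$ then satisfy $D(\lambda,x_0)=O(M\Lambda^2)$. By (A.10) both are $O(\Lambda)$, so (A.13) also applies to $\mathbf x'$. Moreover, both satisfy $D(\Lambda^2\mu_0,x_0)=O(E\delta\Lambda^3)$.

At near times, $|A_c^{-k}\mu_0-\mu_0|=O(E^2\delta)$. Hence (A.11) and (A.10) give

$$A_c^kx_0=x(\Lambda)+O\left(\Lambda(E^2\delta)^{1/3}\right).$$

By (A.13), both $F_k(\mathbf x')/\Lambda^2$ and $F_k(\mathbf x'')/\Lambda^2$ satisfy (A.7).

Finally, $\|\mathbf p^k\|=O(\sqrt M)$ and $M^3/\Lambda^2=O(E^5\delta^3)$. Therefore (A.8) yields

$$\frac{W(\lambda)-W^-(\lambda)}{2\Lambda^2}=T+O(E^6\delta^{7/3}).$$

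For large $E_0$ the error is below $\delta^2/200$, and Lemma 9 completes the proof. □
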